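# Worst-case error growth in the double angle recurrence for the matrix cosine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case amplification of errors by the recurrence $C_{i+1}=2C_i^2-I$ is studied in terms of the norms of the iterates. If these norms are at most $K$, the analysis of Higham and Smith allows a small error to grow by a factor $(4K)^m$ in $m$ steps. We show that for $n\times n$ matrices the first order growth, relative to $\max(1,\|C_m\|)$, is at most $4^mK^{2\lfloor\log_2 n\rfloor}$ times a constant depending only on $n$. For all $n\ge2$, $K\ge5$ and $m\ge\lfloor\log_2n\rfloor\log_2(2K)$ we construct a real matrix, scaled as in their algorithm, that attains this growth in the $\infty$-norm to within another such constant. With an unrestricted starting matrix, the factor $(4K)^m$ has the correct order in $K$ for $m\le 2\lfloor\log_2n\rfloor$. The method also applies to repeated squaring: if all the powers $X^{2^i}$ have norm at most $K\geq 1$, then every power of $X$ has norm at most $K^{\lfloor\log_2n\rfloor}$ times a constant depending only on $n$, and for complex matrices this exponent is best possible. The constants in our upper bounds are of size $n^{O(\log n)}$.

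**Keywords:** matrix cosine, double angle formula, error propagation, lower bound, scaling and squaring, hump, power bounded matrix

**AMS subject classification:** 65F60, 65G50, 15A60

## 1. Introduction

The method of Serbin and Blalock [13] obtains the cosine of an $n\times n$ matrix $A$ from an approximation to $C_0=\cos(2^{-m}A)$ by means of the recurrence

$$C_{i+1}=2C_i^2-I,\qquad i=0,\dots,m-1. \tag{1.1}$$

To first order, an error $E$ in $C_0$ produces an error $L_m(E)$ in $C_m=\cos(A)$, where $L_m$ is the Fréchet derivative of the map $C_0\mapsto C_m$. A single step has derivative $E\mapsto2(C_iE+EC_i)$, and the $C_i$ commute. Writing $C_S=\prod_{i\in S}C_i$, and $S^c$ for the complement of $S$, we therefore have

$$L_m(E)=2^m\sum_{S\subseteq\{0,\dots,m-1\}}C_S\,E\,C_{S^c}. \tag{1.2}$$

If $\|C_i\|\le K$ for $i<m$, it follows that

$$\|L_m\|\le4^m\|C_0\|\,\|C_1\|\cdots\|C_{m-1}\|\le(4K)^m. \tag{1.3}$$

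This is the first order form of the propagation factor in the bound of Higham and Smith [8, (5.5)], who single out the dependence on the intermediate norms as the part that is hard to control. Since $m\approx\log_2\|A\|$ in their algorithm, (1.3) permits growth like $\|A\|^{2+\log_2K}$.

Later algorithms [2,3,6,14] use better initial approximations and less scaling. For general nonnormal matrices, however, we know of no bound in terms of the $\|C_i\|$ alone that improves on the order of (1.3). The standard bound for the squaring phase of the matrix exponential contains a product of the same kind; see [7, chapters 10 and 12] for both analyses.

Our aim is to find out how far (1.3) can be improved. The answer is as follows.

**Theorem 1.1.** Let $n\ge2$, $d=\lfloor\log_2n\rfloor$ and $\beta_n=(4n)^{6(d+1)}$.

(a) If $C_0\in\mathbb C^{n\times n}$, $K\ge1$, and the iterates (1.1) satisfy $\|C_i\|\le K$ for $i<m$ in a subordinate norm, then

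$$\|L_m\|\le3\beta_n^2\,4^mK^{2d}\max(1,\|C_m\|).$$

(b) If $K\ge5$ and $m\ge d\log_2(2K)$, there is an $A\in\mathbb R^{n\times n}$ with $1/2<\|2^{-m}A\|_\infty\le1$ such that the iterates starting from $C_0=\cos(2^{-m}A)$ satisfy $\|C_i\|_\infty\le K$ for all $i$, $C_m=I$, and

$$\|L_m\|_\infty\ge10^{-2d}\,4^mK^{2d}.$$

Thus the exponent $m$ of $K$ in (1.3) can be replaced by $2\lfloor\log_2n\rfloor$, but by no smaller number, and the factor $4^m$ has to be kept at the same time. No assumption is made on the eigenvalues or eigenvectors. The constant $\beta_n$ is very large, so the theorem identifies an order of growth and is not meant as a practical error estimate.

Part (a) rests on an inequality for products of commuting matrices (section 2). We apply it to the double angle recurrence, including the rounding errors made at each step (section 3), and to repeated squaring and the hump of the exponential (section 4). The examples in section 5 prove part (b) and show that (1.3) itself is attained when $n\ge2^m$.

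Throughout, $n\ge2$, $d$ and $\beta_n$ are as in theorem 1.1, and $\|\cdot\|$ denotes a vector norm on $\mathbb C^n$ and its subordinate matrix norm. For a linear map $L$ on matrices, $\|L\|=\max_{\|E\|=1}\|L(E)\|$.

## 2. Products of commuting matrices

The bound (1.3) ignores the fact that the square of an iterate is an average of $I$ and the next iterate. We first isolate this property.

An *absolutely convex combination* is a finite sum $\sum_k\alpha_kZ_k$ with $\sum_k|\alpha_k|\le1$. Call a set $\mathcal W\subset\mathbb C^{n\times n}$ *admissible* if

1. $I\in\mathcal W$ and the members of $\mathcal W$ commute;
2. the square of each member is an absolutely convex combination of members;
3. the set of all finite products of members is bounded.

For an admissible set, let $F(s)$ be the supremum of the norms of products of $s$ members, with repetition allowed and $F(0)=1$. Since $I\in\mathcal W$, the function $F$ is nondecreasing, and it has a finite limit $F(\infty)$. We will show that $F(\infty)\le\beta_nF(d)$.

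Take $W_1,\dots,W_s\in\mathcal W$, and for $U\subseteq\{1,\dots,s\}$ put $W_U=\prod_{i\in U}W_i$. In the product $W_UW_{V^c}$, the indices in $U\setminus V$ occur twice, those in $V\setminus U$ do not occur, and all others occur once. Replacing each square by an absolutely convex combination of members gives

$$\|W_UW_{V^c}\|\le F(s-|V\setminus U|). \tag{2.1}$$

The first lemma says that rapid growth of $F$ requires a large dimension. Its proof is a quantitative version of a rank argument familiar in algebraic complexity [1,10], combined with the trace bound for the rank of a nearly diagonal matrix; see [4].

**Lemma 2.1.** Let $\lambda>1$ and let the positive integer $r$ satisfy

$$\Bigl(\frac{2\lambda}{\lambda+1}\Bigr)^r>n. \tag{2.2}$$

Then for all integers $b\ge1$ and $s\ge rb$,

$$F(s)\le\max_{1\le j\le r}\lambda^jF(s-jb).$$

*Proof.* Suppose not. Then

$$F(s-jb)\le\lambda^{-j}F(s),\qquad j=0,\dots,r. \tag{2.3}$$

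Take any $W_1,\dots,W_s\in\mathcal W$ and let $\nu=\|W_1\cdots W_s\|$. Choose $x$ of norm 1 and $y$ of dual norm 1 such that $y^*W_1\cdots W_sx=\nu$. Fix disjoint sets $G_1,\dots,G_r\subseteq\{1,\dots,s\}$, each of size $b$, and let $G(U)=\bigcup_{k\in U}G_k$. Define a matrix of order $2^r$ by

$$M_{UV}=\lambda^{(|V|-|U|)/2}\,y^*W_{G(U)}W_{G(V)^c}\,x,\qquad U,V\subseteq\{1,\dots,r\}.$$

Each entry is a row $n$-vector depending only on $U$ times a column $n$-vector depending only on $V$, so $\operatorname{rank}(M)\le n$. Every diagonal entry equals $\nu$. By (2.1) and (2.3),

$$|M_{UV}|\le\lambda^{(|V|-|U|)/2-|V\setminus U|}F(s)=\lambda^{-|U\triangle V|/2}F(s),$$

where $\triangle$ denotes symmetric difference. Hence $\|M\|_F^2\le2^r(1+1/\lambda)^rF(s)^2$.

The modulus of the trace is at most the sum of the singular values, so the Cauchy–Schwarz inequality yields

$$4^r\nu^2=|\operatorname{trace}(M)|^2\le n\|M\|_F^2\le n\,2^r(1+1/\lambda)^rF(s)^2.$$

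Since $\nu$ can be taken arbitrarily close to $F(s)\ge1$, this contradicts (2.2). □

We use the lemma in two ways, assuming (2.2) in both. With $b=1$, induction on $s$ gives

$$F(s)\le\lambda^s\max_{0\le t<r}\lambda^{-t}F(t),\qquad s\ge0. \tag{2.4}$$

Taking $b$ as large as possible gives instead a bound that is polynomial in $s$. Let

$$\varphi(s)=\sum_{t=1}^s\frac1{\max(1,\lfloor t/r\rfloor)}.$$

We claim that $F(s)\le\lambda^{\varphi(s)}F(r-1)$ for all $s$. This is clear for $s<r$. For $s\ge r$ put $b=\lfloor s/r\rfloor$. Every term of $\varphi(s)$ is at least $1/b$, so $\varphi(s-jb)+j\le\varphi(s)$ for $1\le j\le r$, and the claim follows from lemma 2.1 by induction. Since

$$\varphi(s)\le r\Bigl(1+\sum_{k=1}^b\frac1k\Bigr)\le r(2+\ln b),$$

we obtain

$$F(s)\le(\mathrm e^2s/r)^{r\ln\lambda}F(r-1),\qquad s\ge r. \tag{2.5}$$

The next lemma removes the dependence on $s$. It uses the norm that Rota and Strang [12] attach to a bounded semigroup.

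**Lemma 2.2.** With $s_0=2n(d+6)$ we have $F(\infty)\le2F(s_0)$.

*Proof.* Define a norm on $\mathbb C^n$ by $\|z\|_*=\sup_P\|Pz\|$, where $P$ runs over all products of members of $\mathcal W$. Let $s>s_0$, $W_1,\dots,W_s\in\mathcal W$ and $\|x\|=1$. The $2^s$ vectors $W_Ux$ all satisfy $\|W_Ux\|_*\le F(\infty)$. Put

$$\delta=\min_{U\ne V}\|W_Ux-W_Vx\|_*.$$

The open balls of radius $\delta/2$ about these vectors are disjoint and lie in a ball of radius $F(\infty)+\delta/2$. Comparing volumes in $\mathbb R^{2n}$ gives $2^s(\delta/2)^{2n}\le(F(\infty)+\delta/2)^{2n}$, so that

$$\delta\le\frac{2F(\infty)}{2^{s/(2n)}-1}\le4\cdot2^{-s/(2n)}F(\infty).$$

Take $U\ne V$ attaining the minimum, labelled so that $V\setminus U$ is nonempty. Then

$$W_1\cdots W_sx=W_UW_{V^c}x+W_{V^c}(W_Vx-W_Ux).$$

The first term on the right has norm at most $F(s-1)$, by (2.1), and the second has norm at most $\delta$. Therefore

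$$F(s)-F(s-1)\le4\cdot2^{-s/(2n)}F(\infty).$$

Summing over $s>s_0$, and using $2^{1/(2n)}-1\ge(\ln2)/(2n)$ and $2^{d+6}>32n$, we find

$$F(\infty)-F(s_0)\le\frac{8n}{2^{d+6}\ln2}F(\infty)\le\frac12F(\infty).\qquad\square$$

**Theorem 2.3.** Every admissible set of $n\times n$ matrices satisfies $F(\infty)\le\beta_nF(d)$.

*Proof.* Condition (2.2) holds for $\lambda=5/2$ and $r=2d+2$, because $(10/7)^2>2$. For these values $\ln\lambda<1$ and $1\le s_0/r\le7n/2$, so (2.5) gives

$$F(s_0)\le(26n)^{2d+2}F(2d+1).$$

Condition (2.2) also holds for $\lambda=(d+1)(n+1)$ and $r=d+1$, because

$$(1+1/\lambda)^{d+1}<\mathrm e^{1/(n+1)}<\frac{n+1}n\le\frac{2^{d+1}}n.$$

This $\lambda$ is at most $3n^2/2$, so (2.4) gives $F(2d+1)\le(3n^2/2)^{2d+1}F(d)$. With lemma 2.2 we conclude that

$$F(\infty)\le(39n^3)^{2d+2}F(d)\le\beta_nF(d).\qquad\square$$

The closest earlier result that we know is that of Wigderson and Yehudayoff [15], who recover a distribution supported on $n$ points of a discrete cube from marginals on $\log_2n$ coordinates, with a loss $n^{O(\log n)}$. This corresponds to the case of theorem 2.3 in which $\mathcal W$ consists of projections. Our application needs matrices with arbitrary eigenvalues and Jordan structure.

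## 3. Error analysis

The iterates of (1.1) may become unbounded if the recurrence is continued beyond $C_m$. A rescaling turns them into an admissible set and gives a slightly stronger form of theorem 1.1(a). Write $c_i=\max(1,\|C_i\|)$.

**Theorem 3.1.** Let $C_0\in\mathbb C^{n\times n}$, and let $\Pi$ be the product of the $d$ largest of $c_0,\dots,c_{m-1}$, or of all of them if $m<d$. Then

$$\|L_m\|\le3\beta_n^2\,4^m\,\Pi^2c_m.$$

*Proof.* Continue (1.1) for all $i$. We have $3c_{i+1}\le3(2c_i^2+1)\le(3c_i)^2$. So if $\rho>1$ is defined by $\rho^{2^m}=3c_m$, then $3c_i\le\rho^{2^i}$ for $i\ge m$. The matrices $W_i=\rho^{-2^i}C_i$ therefore satisfy

$$\|W_i\|\le c_i\quad(i<m),\qquad\|W_i\|\le1\quad(i\ge m),$$

and

$$W_i^2=\tfrac12\rho^{-2^{i+1}}I+\tfrac12W_{i+1}. \tag{3.1}$$

Let $\mathcal W=\{I,W_0,W_1,\dots\}$. In any product of members, use (3.1) to replace squares until none is left. This process terminates, since each replacement lowers the number of factors other than $I$. It expresses a product of $s$ members as an absolutely convex combination of products of at most $s$ matrices $W_i$ with distinct indices. Consequently $F(\infty)\le c_0\cdots c_{m-1}$, so $\mathcal W$ is admissible, and $F(d)\le\Pi$.

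Each term in (1.2) satisfies $C_SEC_{S^c}=\rho^{2^m-1}W_SEW_{S^c}$. Hence

$$\|L_m\|\le3c_m\,2^m\sum_SF(|S|)\,F(m-|S|). \tag{3.2}$$

There are $2^m$ terms, and by theorem 2.3 each is at most $\beta_n^2\Pi^2$. □

The large constant can be avoided by accepting a base greater than 4. Suppose that $c_i\le K$ for $i<m$ and that $1<\lambda\le K$. Using (2.4) and $F(t)\le K^t$ in (3.2) gives

$$\|L_m\|\le3(4\lambda)^m(K/\lambda)^{2q}c_m,\qquad q=\Bigl\lfloor\frac{\ln n}{\ln(2\lambda/(\lambda+1))}\Bigr\rfloor.$$

For example, when $n=8$ and $K\ge6$, the choice $\lambda=6$ already yields the optimal power $K^6$.

We now admit an error at every step and retain the higher order terms.

**Theorem 3.2.** Let $\widehat C_0=C_0+E_0$ and $\widehat C_{i+1}=2\widehat C_i^2-I+R_i$, and suppose that $c_i\le K$ for $i<m$. Put

$$\Gamma=3\beta_n^2K^{2d},\qquad\eta=\|E_0\|+\sum_{j=0}^{m-1}4^{-j-1}\|R_j\|.$$

If $4^m\Gamma^2K^2\eta\le1$ then $\|\widehat C_m-C_m\|\le2\Gamma\,4^mc_m\eta$.

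*Proof.* The errors $E_i=\widehat C_i-C_i$ satisfy $E_{i+1}=2(C_iE_i+E_iC_i)+2E_i^2+R_i$. If $L_{j,k}$ denotes the derivative of $C_j\mapsto C_k$, then

$$E_k=L_{0,k}(E_0)+\sum_{j=0}^{k-1}L_{j+1,k}(2E_j^2+R_j).$$

Theorem 3.1, applied with starting matrix $C_j$, gives $\|L_{j,k}\|\le\Gamma4^{k-j}c_k$ for $j\le k\le m$.

We prove that $\|E_k\|\le2\Gamma4^kc_k\eta$ for $k\le m$ by induction, the case $k=0$ being clear. If the bound holds for all $j<k$, then

$$\sum_{j<k}4^{-j-1}\cdot2\|E_j\|^2\le2\Gamma^2K^2\eta^2\sum_{j<k}4^j\le\eta.$$

It follows that $\|E_k\|\le\Gamma4^kc_k(\eta+\eta)$. □

In floating point arithmetic with unit roundoff $u$, the bound [8, (5.2)] shows that in the $\infty$-norm the $R_j$ contribute $O(nuK^2)$ to $\eta$, to first order. So for fixed $n$ and $K$, and sufficiently small $u$, the error bound for the recurrence grows like $\|A\|^2u$, however nonnormal $A$ may be.

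## 4. Repeated squaring

The same argument applies to the squaring phase of the scaling and squaring method. Here it also bounds the powers that are never formed.

**Theorem 4.1.** Let $X\in\mathbb C^{n\times n}$ and $K\ge1$. Suppose that $\|X^{2^i}\|\le K$ for $0\le i<m$, and put $c=\max(1,\|X^{2^m}\|)$. Then

$$\|X^k\|\le\beta_nK^dc^{k/2^m},\qquad k\ge0, \tag{4.1}$$

and the Fréchet derivative of $X\mapsto X^{2^m}$ has norm at most $\beta_n^2\,2^mK^{2d}c$.

*Proof.* The matrices $W_i=c^{-2^{i-m}}X^{2^i}$ satisfy $W_i^2=W_{i+1}$. They have norm at most $K$ for $i<m$ and at most 1 for $i\ge m$. As in the proof of theorem 3.1, they form with $I$ an admissible set, and $F(d)\le K^d$. The binary expansion of $k$ expresses $c^{-k/2^m}X^k$ as a product of members, so theorem 2.3 gives (4.1). The derivative is

$$E\mapsto\sum_{k=0}^{2^m-1}X^kEX^{2^m-1-k},$$

and we apply (4.1) to each term. □

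If $\|X^{2^i}\|\le K$ for every $i\geq 0$, then letting $m\to\infty$ in (4.1) shows that

$$\sup_{k\ge0}\|X^k\|\le\beta_nK^d. \tag{4.2}$$

Operators whose powers are bounded along a subsequence have been studied by Ransford and Roginskaya [11] and by Badea and Grivaux [5], with the focus on the unimodular point spectrum in infinite dimensions. We have not found a finite-dimensional estimate such as (4.2) in the literature.

If $\|\mathrm e^{A/2^j}\|\le K$ for all $j\ge1$, then taking $X=\mathrm e^{A/2^m}$ in (4.1) for every $m$, and using continuity, gives

$$\|\mathrm e^{tA}\|\le\beta_nK^d\max(1,\|\mathrm e^A\|)^t,\qquad t\ge0. \tag{4.3}$$

This limits how much of the hump of Moler and Van Loan [9] can lie hidden between the points $t=2^{-j}$ that scaling and squaring visits.

## 5. Examples

All norms in this section are $\infty$-norms. We use the identity $\|Y\otimes Z\|=\|Y\|\,\|Z\|$, and we write $T_N$ for the Chebyshev polynomial of degree $N$, so that $C_i=T_{2^i}(C_0)$. It suffices to treat $n=2^d$. For other $n$ we append a zero diagonal block to $A$ and $E$, and an identity block to $C_0$ and $X$.

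### 5.1. Proof of theorem 1.1(b)

The first matrix is assembled from $d$ oblique projections whose frequencies are so far apart that each iterate has at most one large Kronecker factor.

Let $\kappa\ge1$ be the power of 2 with $5\kappa\le K<10\kappa$, and define the integer $h\ge3$ by $2^h=8\kappa$. Then $h\le\log_2(2K)$, so $m\ge dh$. The matrices

$$Q=\frac12\begin{bmatrix}1+\kappa&1-\kappa\\1+\kappa&1-\kappa\end{bmatrix},\qquad Z=I-Q=\frac12\begin{bmatrix}1-\kappa&\kappa-1\\-1-\kappa&1+\kappa\end{bmatrix}$$

are projections of rank 1, with $\|Q\|=\kappa$ and $\|Z\|=1+\kappa$. Let $Q_k$ be the $d$-fold Kronecker product with $Q$ in position $k$ and $I_2$ elsewhere, and set

$$B=2\pi\sum_{k=1}^d2^{-kh}Q_k,\qquad A=2^mB,\qquad X=\mathrm e^{\mathrm iB}.$$

*The scaling.* We have $\|B\|\le2\pi\kappa\sum_k2^{-kh}$. There is no cancellation in the first or last row of $B$, and both rows attain this bound. Hence

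$$\frac\pi4\le\|B\|\le\frac\pi4\cdot\frac87<1.$$

*The iterates.* For $j\ge0$,

$$X^{2^j}=\bigotimes_{k=1}^d\bigl(I+(z_{jk}-1)Q\bigr),\qquad z_{jk}=\exp(2\pi\mathrm i\,2^{j-kh}).$$

The factors with $kh\le j$ equal $I$. If any others remain, let $k_0$ be the index of the first. That factor has norm at most $1+2\kappa$. For $k=k_0+l$ with $l\ge1$,

$$\kappa|z_{jk}-1|\le\kappa\pi2^{-lh}\le\pi8^{-l}.$$

Since $C_j=\operatorname{Re}X^{2^j}$, it follows that

$$\|C_j\|\le\|X^{2^j}\|\le(1+2\kappa)\mathrm e^{\pi/7}\le5\kappa\le K. \tag{5.1}$$

*The derivative.* For $v\in\{0,1\}^d$, let $P_v$ be the Kronecker product whose $k$th factor is $Q$ if $v_k=1$ and $Z$ if $v_k=0$. These are the spectral projections of the diagonalizable matrix $B$, for the distinct eigenvalues

$$\theta_v=2\pi\sum_kv_k2^{-kh}\in[0,1).$$

Put $N=2^m$. Since $m\ge dh$, every $N\theta_v$ is a multiple of $2\pi$. Thus $X^N=I$ and $C_m=I$. The divided difference formula for the derivative of a polynomial gives

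$$L_m(E)=\sum_{v,w}T_N[\cos\theta_v,\cos\theta_w]\,P_vEP_w.$$

For $v\ne w$ the coefficient vanishes, because $T_N$ equals 1 at both nodes. For $v=w\ne0$ it is $N\sin(N\theta_v)/\sin\theta_v=0$. For $v=w=0$ it is $T_N'(1)=N^2$. Therefore

$$L_m(E)=4^mP_0EP_0,\qquad P_0=Z^{\otimes d}.$$

Let $D=\operatorname{diag}(-1,1)$. Since $Z$ and $Q$ have rank 1,

$$ZDZ=\operatorname{trace}(DZ)Z=\kappa Z,\qquad QDQ=\operatorname{trace}(DQ)Q=-\kappa Q. \tag{5.2}$$

The matrix $E=D^{\otimes d}$ has norm 1, and

$$\|L_m(E)\|=4^m\kappa^d(1+\kappa)^d\ge4^m(K/10)^{2d}.\qquad\square$$

The perturbation used here is diagonal, and the diagonal entries of $C_0$ lie between $2-\cosh1$ and $\cosh1$. The growth is therefore produced by errors that are small componentwise as well as normwise. It is not caused by ill conditioning: $A$ is diagonalizable with eigenvalues in $2\pi\mathbb Z$, so the Fréchet derivative of the cosine at $A$ is zero.

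The argument reduction of [8] leaves $A$ unchanged. Indeed, the first and last rows both attain the norm, with $a_{11}>0\ge a_{2^d,2^d}$, so no real shift reduces $\|A\|$. We have not analyzed the effect of balancing. The result concerns worst-case errors in $C_0$, and not the particular errors made by a given implementation.

The same example shows that the exponents of $K$ in section 4 are best possible for complex matrices. By (5.1), every $X^{2^j}$ has norm at most $K$. On the other hand, $N^{-1}\sum_{k<N}X^k=P_0$, so

$$\max_k\|X^k\|\ge(1+\kappa)^d\ge(K/10)^d.$$

This settles (4.1) and (4.2). It settles (4.3) on taking $\mathrm iA$ in place of $A$, since $\mathrm e^{\mathrm iA}=I$ and $\|\mathrm e^{\mathrm iA/2^j}\|\le\mathrm e<K$ for $j\ge m$. Finally, by (5.2), the derivative of $X\mapsto X^N$ in the direction $EX$ is

$$\sum_{k<N}X^kEX^{-k}=N\sum_vP_vEP_v=N\kappa^d(Z-Q)^{\otimes d}.$$

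This has norm $2^m\kappa^d(2\kappa+1)^d\ge2^m(K/10)^{2d}$, while $\|EX\|\le\mathrm e$.

### 5.2. Attainment of the product bound

The second example concerns short runs of the recurrence. As in (1.3), the starting matrix is now unrestricted, so it need not be the cosine of a matrix of norm at most 1.

**Theorem 5.1.** For every $n\ge2$ and $K\ge1$ there is a $C_0\in\mathbb R^{n\times n}$ such that $\|C_i\|=K$ for all $i$ and

$$\|L_m\|=(4K)^m\quad(m\le d),\qquad\|L_m\|\ge n^{-2}(4K)^m\quad(d<m\le2d).$$

*Proof.* Let $n=2^d$ and work in the algebra $\mathbb R[x]/(T_n(x)-x)$. Its elements $t_i=T_{2^i}(x)$ satisfy

$$t_{i+d}=t_i,\qquad t_i^2=(1+t_{i+1})/2.$$

Let $\Omega=\{0,\dots,d-1\}$. The products $t_S=\prod_{i\in S}t_i$, $S\subseteq\Omega$, have degrees $0,\dots,n-1$, so the elements $e_S=K^{-|S|}t_S$ form a basis. Let $M(p)$ be the matrix whose row $S$ lists the coordinates of $pe_S$. The map $M$ is an algebra homomorphism, so the matrices $C_i=M(t_i)$ satisfy (1.1).

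By repeated replacement of squares, $t_it_S$ is a convex combination of elements $t_U$ with $|U|\le|S|+1$. Hence $C_i$ is nonnegative, with row sums at most $K$. Row $\emptyset$ contains the entry $K$, so $\|C_i\|=K$.

For $m\le d$, row $\emptyset$ of $L_m(I)=4^mC_0\cdots C_{m-1}$ contains the entry $(4K)^m$, which gives equality in (1.3).

For $d<m\le2d$, let $E$ have a 1 in position $(\Omega,\emptyset)$ and zeros elsewhere. All terms of (1.2) are nonnegative. The term with $S=\Omega$ is

$$(C_0\cdots C_{d-1})\,E\,(C_0\cdots C_{m-d-1}),$$

and its row $\emptyset$ contains the entry $K^dK^{m-d}$. Thus $\|L_m\|\ge(2K)^m\ge n^{-2}(4K)^m$. □

So (1.3) cannot be improved without reference to the dimension. For fixed $n$ and $m$, with $\|C_0\|,\dots,\|C_m\|\le K$, it has the correct order as $K\to\infty$ when $m\le2d$. By theorem 1.1(a), it does not when $m\ge2d+2$.

### 5.3. The hump of the cosine

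One might hope to prove theorem 1.1(a) by first establishing an analogue of (4.3) for $\cos(tA)$. No such analogue exists, even for $n=2$. Let

$$J=\begin{bmatrix}2\pi&1\\0&2\pi\end{bmatrix},\qquad\cos(\tau J)=\begin{bmatrix}\cos2\pi\tau&-\tau\sin2\pi\tau\\0&\cos2\pi\tau\end{bmatrix},$$

and take $A=2^kJ$ with $k$ a positive integer. Then $\|\cos(2^{-j}A)\|\le5/4$ for all $j\ge0$, whereas $\|\cos(tA)\|=2^k-1/4$ at $t=1-2^{-k-2}$. The norms of the iterates thus control the products in (1.2), although they do not control the cosine at intermediate arguments.

Finally, we have not determined the best dependence on $n$ in theorem 1.1. The constants in its two parts differ by a factor $n^{O(\log n)}$, and we do not know whether $\beta_n$ can be replaced by a polynomial in $n$.
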